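# Conditioning of Banach Space Valued Gaussian Random Variables: Approximation Without Nested Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Steinwart approximates the conditional distribution of one Banach space valued Gaussian random variable given another by conditioning on nested, finite sets of linear observations. We remove the nestedness assumption. For arbitrary observations, convergence of the one-dimensional conditional variances is equivalent to nuclear convergence of the covariances and to Wasserstein convergence in mean. The Wasserstein convergence is almost sure if, in addition, $\sigma_n^2\ln w_n\to0$. Here $\sigma_n^2$ is the covariance error and $w_n$ is the largest number of mutually incomparable observations among the first $n$. We then determine all observation sequences that give almost sure convergence for every Gaussian pair. For point evaluations, these are exactly the asymptotically dense designs that split into finitely many nested families. For equispaced grids we find the critical modulus of continuity, and we show that with partial observations even a process with $C^\infty$-paths can have divergent conditional means. The characterization rests on Ramsey and Dilworth type theorems for families of subspaces.

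**Mathematical Subject Classification (2020).** Primary 60G15; Secondary 60B11, 60B12, 62F15, 05D10.

**Key Words.** Conditional Gaussian distributions, non-nested designs, almost sure convergence, Wasserstein distance

## 1 Introduction

Gaussian process methods in statistics and numerical analysis often need to condition on infinitely many observations, for example on boundary values. Let $X=(X_t)_{t\in T}$ be a continuous Gaussian process with mean $m$ and covariance $k$, and suppose that its path equals $y$ on an infinite set $S\subset T$. In computations, $S$ is replaced by a finite set $S_n\subset S$, which gives the mean and covariance functions
$$
\begin{aligned}
m_n(t)&=m(t)+K_{t,S_n}K_{S_n,S_n}^\dagger\bigl(y(S_n)-m(S_n)\bigr),\\
k_n(s,t)&=k(s,t)-K_{s,S_n}K_{S_n,S_n}^\dagger K_{S_n,t}.
\end{aligned}
$$
Here the $K$'s are covariance matrices and $\dagger$ is the Moore–Penrose inverse. One would like these quantities to converge to those of the process conditioned on all of $S$.

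Steinwart [17, Theorem 3.3] proved this in great generality. He considers jointly Gaussian $X$ and $Y$ in separable Banach spaces and finite dimensional observations $Y_n=A_nY$ that are nested and together determine $Y$. For such *filtering sequences*, the conditional covariances converge in nuclear norm, and almost surely the conditional means converge in norm and the conditional distributions converge weakly.

Nestedness is what makes his martingale argument possible. It fails, however, for the grids $\{0,1/n,\dots,1\}$, for Chebyshev points, after remeshing, and in general for designs that are optimized separately for each $n$.

We briefly review related work. That the conditional distributions are Gaussian is known in various settings, see [2, 14, 18]. Koepernik and Pfaff [10] prove consistency for growing samples when $S=T$. Winkle, Steinwart, and Haasdonk have added rates to [17], both for the covariances under greedy selection [20] and for the realizations when $X=Y$ [21]. Their observation sequences are nested. Non-nested sequences occur in Kirchner and Bolin [9], who study mean square errors of scalar predictions. For $S=T$ and stationary kernels satisfying a spectral moment condition, Wang, Tuo, and Wu [19] give uniform tail bounds for arbitrary designs, which yield almost sure convergence when the variances decay fast enough.

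Outside the Gaussian setting, it is classical that almost sure convergence can be lost without a total order. See Dieudonné [3] and Krickeberg [11] for martingales, and Jessen [8] and Rudin [16] for Riemann sums. We are not aware of earlier work that identifies the observation sequences for which the theorem of [17] holds.

This paper makes three contributions.

1. For a given pair $(X,Y)$, we prove the convergence statements of [17, Theorem 3.3] under a condition that allows completely non-nested observations. Weak convergence is strengthened to convergence in all Wasserstein distances, with a non-asymptotic bound. See Theorems 3.1 and 3.2.
2. We characterize the sequences $(A_n)$ that work for all pairs $(X,Y)$. They are those that lie, with a bounded gap in dimension, between members of finitely many filtering sequences. See Theorem 3.4.
3. For point evaluations we make both results explicit, and we show that the condition in the first cannot be relaxed, even on equispaced grids. See Section 5.

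The convergence in mean in Theorem 3.1 uses a classical principle on strongly convergent projections, see Gross [6] and [7, Section 9.1]. Theorem 3.2 combines standard Gaussian inequalities with Dilworth's theorem. Most of the work lies in the necessity part of Theorem 3.4. It requires a configuration that is unavoidable in large families of subspaces, in the spirit of the unavoidable traces of set systems of Balogh and Bollobás [1].

Section 2 fixes the notation and Section 3 states the main results. Section 4 contains the results on subspaces, and Section 5 treats continuous processes. The proofs follow in Sections 6 to 8.

## 2 Preliminaries

Throughout, $E$ and $F$ are separable real Banach spaces with duals $E'$ and $F'$, and $X$ and $Y$ are jointly Gaussian with values in $E$ and $F$. A subset of $F'$ is *separating* if no $y\ne0$ is annihilated by all its elements.

An *observation sequence* is any sequence of bounded linear maps $A_n:F\to\mathbb R^{d_n}$. We write $Y_n:=A_nY$ and let $U_n\subset F'$ be the span of the coordinates of $A_n$. Then $\sigma(A_n)\subset\sigma(A_m)$ if and only if $U_n\subset U_m$. The filtering sequences of [17] are those with $d_n=n$ for which the $U_n$ increase and have a separating union, see [17, Section 4]. We define
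$$
\begin{aligned}
\mu_n(y)&:=\mathbb EX+\operatorname{cov}(X,Y_n)(\operatorname{cov}Y_n)^\dagger(A_ny-\mathbb EY_n),\\
C_n&:=\operatorname{cov}X-\operatorname{cov}(X,Y_n)(\operatorname{cov}Y_n)^\dagger\operatorname{cov}(Y_n,X),
\end{aligned}
$$
and $Q_n(y):=\mathcal N(\mu_n(y),C_n)$. The next theorem collects what we use from [17, Sections 3 and 4].

**Theorem 2.1 (Steinwart).** *The following statements hold.*

*i) The conditional distribution of $X$ given $Y_n=A_ny$ is $Q_n(y)$. Moreover, $Z_n:=\mu_n(Y)=\mathbb E(X|Y_n)$ and $C_n=\operatorname{cov}X-\operatorname{cov}Z_n$.*

*ii) There is a measurable $\mu:F\to E$ with $Z:=\mu(Y)=\mathbb E(X|Y)$. With $C:=\operatorname{cov}X-\operatorname{cov}Z$, the conditional distribution of $X$ given $Y=y$ is $Q(y):=\mathcal N(\mu(y),C)$.*

*iii) For a filtering sequence, $\|C_n-C\|_{\rm nuc}\to0$. Moreover, for $\mathrm P_Y$-almost all $y$ we have $\mu_n(y)\to\mu(y)$ in norm and $Q_n(y)\to Q(y)$ weakly.*

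Other versions of these conditional distributions differ from $Q_n$ and $Q$ only on a $\mathrm P_Y$-zero set. We measure errors by
$$
e_n:=\mathbb E\|Z-Z_n\|,\qquad \sigma_n^2:=\|C_n-C\|_{E'\to E},
$$
and by the Wasserstein distances $W_p$, $1\le p<\infty$. Recall that $W_p(\nu,\nu')$ is the infimum of $\|\xi-\xi'\|_{L_p}$ over all couplings $\xi\sim\nu$, $\xi'\sim\nu'$. Convergence in $W_p$ implies weak convergence.

We need three standard facts, see [12, Section 7.1] and [13, Proposition 2.3 and Section 3.1].

- **Concentration.** A centered Gaussian $\xi$ in $E$ with $\sigma^2=\|\operatorname{cov}\xi\|$ satisfies $\mathrm P(\|\xi\|>\mathbb E\|\xi\|+\sigma t)\le e^{-t^2/2}$ for $t>0$.
- **Lévy's inequality.** Partial sums $\xi_1,\dots,\xi_r$ of independent symmetric variables satisfy $\mathrm P(\max_j\|\xi_j\|>t)\le2\mathrm P(\|\xi_r\|>t)$.
- **Integrability.** If a countable centered Gaussian family is bounded with positive probability, then the supremum of its absolute values is integrable.

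In a partially ordered set, a *chain* consists of pairwise comparable elements and an *antichain* of pairwise incomparable ones. The *width* is the supremum of the sizes of the antichains. By Dilworth's theorem [4], a set of finite width $w$ is a union of $w$ chains. Subspaces are ordered by inclusion. We write $w_I$ for the width of $\{U_n:n\in I\}$, and $w_n:=w_{\{1,\dots,n\}}\le n$.

We also use Ramsey's theorem [15]: if the $r$-element subsets of a sufficiently large finite set are colored with a fixed number of colors, then the color is constant within some subset of prescribed size.

## 3 Main Results

We start with the statements that do not depend on any order between the observations.

**Theorem 3.1.** *For every observation sequence the following statements are equivalent:*

*i) $x'((C_n-C)x')\to0$ for all $x'$ in some separating subset of $E'$.*

*ii) $\|C_n-C\|_{\rm nuc}\to0$.*

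*iii) $e_n\to0$.*

*iv) $\int W_p(Q_n(y),Q(y))^p\,d\mathrm P_Y(y)\to0$ for all $1\le p<\infty$.*

*They hold for all $(X,Y)$ if every element of some separating subset of $F'$ is the weak-star limit of a sequence $y_n'\in U_n$.*

If i) to iv) hold, we call $(A_n)$ *consistent* for $(X,Y)$. Consistency is necessary for the weak convergence $Q_n(y)\to Q(y)$ at even a single $y$, see Lemma 6.1. We call $(A_n)$ *strongly consistent* for $(X,Y)$ if, in addition, $\mathrm P_Y$-almost all $y$ satisfy
$$
\|\mu_n(y)-\mu(y)\|\to0\quad\text{and}\quad W_p(Q_n(y),Q(y))\to0\ \text{ for all }p<\infty .
$$
Strong consistency contains all conclusions of Theorem 2.1 iii). The next theorem shows that a lack of nestedness costs only a logarithm of the width.

**Theorem 3.2.** *For every observation sequence the following statements hold.*

*i) Let $I\subset\mathbb N$ be non-empty with $w_I<\infty$, and put $e_I:=\sup_{n\in I}e_n$ and $\sigma_I:=\sup_{n\in I}\sigma_n$. For $p\ge2$ and $\tau>0$ we have, with $\mathrm P_Y$-probability at least $1-e^{-\tau}$,*
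$$
\sup_{n\in I}W_p(Q_n(y),Q(y))\le2e_I+\sigma_I\Bigl(\sqrt p+\sqrt{2\tau+2\ln(2w_I)}\Bigr).
$$

*ii) If $(A_n)$ is consistent for $(X,Y)$, then for $\mathrm P_Y$-almost all $y$ and all $p<\infty$,*
$$
\limsup_{n\to\infty}W_p(Q_n(y),Q(y))\le\limsup_{n\to\infty}\sigma_n\sqrt{2\ln w_n}.
$$
*In particular, a consistent sequence is strongly consistent if*
$$
\sigma_n^2\ln w_n\to0. \tag{1}
$$

Filtering sequences satisfy the last assumption of Theorem 3.1 and have $w_n=1$, so Theorem 2.1 iii) is a special case. At the other extreme, $\sigma_n^2=o(1/\ln n)$ suffices without any relation between the $A_n$. Theorem 5.3 shows that boundedness of the sequence in (1) is not enough.

Condition (1) depends on the distribution of $(X,Y)$, whereas a filtering sequence works for all distributions. The following definition describes all sequences with this universal property.

**Definition 3.3.** A *flag* is a sequence of subspaces $V_0\subset V_1\subset\dots\subset F'$ with $\dim V_i=i$ and separating union. An observation sequence is *almost filtering* if $\dim U_n\to\infty$ and there are $q\ge1$ and finitely many flags such that every $U_n$ satisfies
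$$
V_i\subset U_n\subset V_{i+q} \tag{2}
$$
for one of these flags and some $i\ge0$.

**Theorem 3.4.** *Let $\dim F=\infty$. For every observation sequence the following statements are equivalent:*

*i) $(A_n)$ is strongly consistent for all $E$ and all jointly Gaussian $(X,Y)$.*

*ii) For every centered Gaussian $Y$ and $X:=Y$, we have $Q_n(y)\to Q(y)$ weakly for $\mathrm P_Y$-almost all $y$.*

*iii) $(A_n)$ is almost filtering.*

*Moreover, if $(A_n)$ is consistent for all centered pairs $(Y,Y)$ but not almost filtering, then there is a centered Gaussian $Y$ with $\sup_n\|\mathbb E(Y|Y_n)\|=\infty$ almost surely.*

## 4 Almost Filtering Sequences

We begin with two examples. Let $V_i=\operatorname{span}\{y_1',\dots,y_i'\}$ be a flag. Any enumeration of the spaces
$$
V_i+\mathbb R(y'_{i+1}+jy'_{i+2}),\qquad1\le j\le i<\infty,
$$
is almost filtering, although these spaces have infinite width. In contrast, $U_n=V_n+\mathbb Ry'_{2n}$ is not almost filtering, as we will see in a moment. Thus one additional observation per step can destroy the almost sure convergence.

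To recognize almost filtering sequences without having to find the flags, we use the following notion.

**Definition 4.1.** Let $\mathcal K$ be a non-empty set of finite dimensional subspaces, with sum $\sum\mathcal K$ and intersection $\bigcap\mathcal K$. Its *thickness* is
$$
\operatorname{th}\mathcal K:=\dim\Bigl(\sum\mathcal K\Big/\bigcap\mathcal K\Bigr).
$$
A finite $\mathcal K$ is *scattered* if it is an antichain and $\operatorname{th}\mathcal L\ge|\mathcal L|-1$ for all non-empty $\mathcal L\subset\mathcal K$.

Non-empty subsets of scattered sets are scattered. The first result of this section is an analogue of Dilworth's theorem.

**Theorem 4.2.** *Let $\dim F=\infty$. Then $(A_n)$ is almost filtering if and only if both of the following hold:*

*i) Every $y\ne0$ lies in $\ker A_n$ for only finitely many $n$.*

*ii) The scattered subsets of $\{U_n:n\ge1\}$ have bounded size.*

In the second example above, the spaces $U_n$ with $m<n<2m$ form a scattered set, because $y'_{2n}$ belongs to $U_n$ and not to the sum of the others.

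The next theorem shows that every large scattered set contains one specific configuration. This configuration produces the divergence in Theorem 3.4.

**Theorem 4.3.** *For all $N\ge2$ and $\eta>0$ there is an $R$ with the following property. Every scattered set of at least $R$ subspaces of a finite dimensional real vector space $H$ contains $L_1,\dots,L_N$ for which there are $c_i\in L_i$ and $f_j\in H'$ with*
$$
f_j|_{L_j}=0\qquad\text{and}\qquad|f_j(c_i)-1|<\eta\quad\text{for all }i\ne j. \tag{3}
$$

Finally, large scattered sets survive a generic linear constraint. For $y\in F$ we write $y^\perp:=\{y'\in F':y'(y)=0\}$.

**Lemma 4.4.** *Let $(U_n)$ be finite dimensional subspaces of $F'$ with $\dim U_n\to\infty$, among which there are arbitrarily large scattered sets. Then $(U_n\cap y^\perp)$ has the same two properties for all $y$ in a dense subset of $F$.*

## 5 Conditioning Continuous Gaussian Processes on Arbitrary Designs

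Let $(T,d)$ be a compact metric space, $S\subset T$ be closed and infinite, and $S_n\subset S$ be finite and non-empty with fill distance $h_n:=\sup_{s\in S}d(s,S_n)$. We view a Gaussian process $X$ with continuous paths as a $C(T)$-valued random variable. We put $Y:=X_{|S}$ and let $A_n$ be the evaluation on $S_n$. Then $U_n\subset U_m$ means $S_n\subset S_m$. If $k_\infty$ is the covariance function of $Q(y)$, we have
$$
\sigma_n^2=\sup_{t\in T}\bigl(k_n(t,t)-k_\infty(t,t)\bigr).
$$

**Theorem 5.1.** *The following statements hold.*

*i) If $h_n\to0$, then $(A_n)$ is consistent for every continuous Gaussian process, and strongly consistent for those satisfying (1).*

*ii) The weak convergence $Q_n(y)\to Q(y)$ holds almost surely for every continuous Gaussian process if and only if $h_n\to0$ and $\{S_n:n\ge1\}$ is a finite union of chains. In this case $(A_n)$ is strongly consistent for all these processes.*

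For example, the grids on $[0,1]$ with mesh sizes $1/r_n\to0$ work for all processes if and only if $\{r_n:n\ge1\}$ is a finite union of divisibility chains. This excludes both $r_n=n$ and the numbers $2^a3^b$.

For $S=T$, on the other hand, very little regularity is needed for (1). Let $\omega(h)^2:=\sup_{d(s,t)\le h}\operatorname{var}(X_s-X_t)$.

**Corollary 5.2.** *Let $S=T$ and $h_n=O(n^{-a})$ for some $a>0$. Then $(A_n)$ is strongly consistent for every continuous Gaussian process with*
$$
\omega(h)^2\ln(1/h)\to0\qquad\text{for }h\to0. \tag{4}
$$
*Condition (4) holds automatically if $T=[0,1]^D$ and $\operatorname{var}(X_s-X_t)$ is a non-decreasing function of $|s-t|$.*

Our last result shows that (1) and (4) are sharp, and that smoothness does not replace (1) when $S\ne T$.

**Theorem 5.3.** *Let $S=[0,1]$ and $S_n=\{0,1/n,\dots,1\}$.*

*i) For $T=S$ there is a continuous Gaussian process with $\omega(h)^2\ln(1/h)=O(1)$, and hence $\sigma_n^2\ln w_n=O(1)$, for which the weak convergence $Q_n(y)\to Q(y)$ fails almost surely.*

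*ii) For $T=[-1,1]$ there is a Gaussian process with $C^\infty$-paths such that $\sup_n\mathbb E(X_{-1/2}|Y_n)=\infty$ almost surely.*

## 6 Proofs of the Results of Section 3

### 6.1 Proofs of Theorems 3.1 and 3.2

Let $\mathcal G$ be the $L_2$-closure of $\{y'(Y-\mathbb EY):y'\in F'\}$, and let $\Pi_n$ be the orthogonal projection of $\mathcal G$ onto the subspace given by the $y'\in U_n$. Define $J:\mathcal G\to E$ by $Jg:=\mathbb E(gX)$, with adjoint $J':E'\to\mathcal G$. Gaussian conditional expectations are orthogonal projections, so
$$
x'(Z-\mathbb EX)=J'x',\qquad x'(Z_n-\mathbb EX)=\Pi_nJ'x'. \tag{5}
$$
Hence $X$, $Z$, and the $Z_n$ are jointly Gaussian, and Pythagoras' theorem gives
$$
\operatorname{cov}(X-Z)=C,\quad\operatorname{cov}(X-Z_n)=C_n,\quad\operatorname{cov}(Z-Z_n)=C_n-C. \tag{6}
$$

**Lemma 6.1.** *For $p\ge2$ and $y\in F$ the following statements hold.*

*i) $\sigma_n\le\sqrt{\pi/2}\,e_n$, $\ \|Z-Z_n\|_{L_p}\le e_n+\sqrt p\,\sigma_n$, and $\|C_n-C\|_{\rm nuc}\le\|Z-Z_n\|_{L_2}^2$.*

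*ii) $0\le W_p(Q_n(y),Q(y))-\|\mu_n(y)-\mu(y)\|\le e_n+\sqrt p\,\sigma_n$.*

*iii) If $Q_n(y)\to Q(y)$ weakly, then $(\mu_n(y))$ is bounded and i) of Theorem 3.1 holds.*

*Proof.* i). By (6), $\sigma_n$ is the supremum of the standard deviations of $x'(Z-Z_n)$ over $\|x'\|\le1$. This gives the first bound. Integrating the concentration inequality gives
$$
\mathbb E(\|Z-Z_n\|-e_n)_+^p\le2^{p/2}\Gamma(p/2+1)\sigma_n^p\le p^{p/2}\sigma_n^p,
$$
and thus the second. The third holds because $C_n-C$ is the Bochner integral of $(Z-Z_n)\otimes(Z-Z_n)$ in the space of nuclear operators, see [17, Lemma B.7].

ii). The lower bound is Jensen's inequality. By (6), the variables $\mu_n(y)+X-Z_n$ and $\mu(y)+X-Z$ form a coupling of $Q_n(y)$ and $Q(y)$. The upper bound now follows from i).

iii). Weak convergence of Gaussian measures on $\mathbb R$ implies convergence of their means and variances. Apply this to the images under each $x'\in E'$, and use the uniform boundedness principle for the means. ∎

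*Proof of Theorem 3.1.* Lemma 6.1 gives iii) ⇒ ii) and iii) ⇔ iv), and ii) ⇒ i) is clear.

For i) ⇒ iii), consider the closed subspace $\mathcal G_0:=\{g\in\mathcal G:\Pi_ng\to g\}$. By (5) and (6), it contains $J'x'$ for all $x'$ in a separating set. Hence $g\perp\mathcal G_0$ implies $Jg=0$, and so $J'x'\in\mathcal G_0$ for all $x'\in E'$.

Let $(g_l)$ be an orthonormal basis of $\mathcal G_0$. By (5), $Z$ is almost surely a measurable function of the $g_l$. Martingale convergence [7, Theorem 3.3.2] therefore shows
$$
Z^{(m)}:=\mathbb E(Z|g_1,\dots,g_m)=\mathbb EX+\sum_{l\le m}g_lJg_l\ \to\ Z\quad\text{in }L_1 .
$$
Since $Z_n=\mathbb E(Z|Y_n)$, we have
$$
e_n\le2\,\mathbb E\|Z-Z^{(m)}\|+\sum_{l\le m}\|g_l-\Pi_ng_l\|_{L_2}\|Jg_l\| .
$$
Letting first $n\to\infty$ and then $m\to\infty$ gives iii).

For the last assertion, let $y_n'\in U_n$ converge weak-star to $y'$. This sequence is bounded, so dominated convergence shows $y'(Y-\mathbb EY)\in\mathcal G_0$. If these $y'$ are separating, then every $g\in\mathcal G$ orthogonal to $\mathcal G_0$ satisfies $\mathbb E(gY)=0$, that is, $g=0$. Thus $\mathcal G_0=\mathcal G$, and i) follows. ∎

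*Proof of Theorem 3.2.* i). By monotone convergence we may assume that $I$ is finite. By Dilworth's theorem, $I$ splits into at most $w_I$ parts, each of which can be ordered so that $U_{n_1}\subset\dots\subset U_{n_r}$. By (5), the centered Gaussian variables
$$
Z-Z_{n_r},\quad Z_{n_r}-Z_{n_{r-1}},\quad\dots,\quad Z_{n_2}-Z_{n_1}
$$
are uncorrelated and hence independent. Their partial sums are the $Z-Z_{n_j}$. Lévy's inequality, concentration, and a union bound over the parts give
$$
\mathrm P\Bigl(\max_{n\in I}\|Z-Z_n\|>e_I+\sigma_It\Bigr)\le2w_Ie^{-t^2/2}.
$$
Now take $t^2=2\tau+2\ln(2w_I)$ and apply Lemma 6.1 ii).

ii). It suffices to consider integers $p\ge2$. Consistency gives $e_n\to0$ and $\sigma_n\to0$. If $(w_n)$ is bounded, we apply i) to $I=\{n:n\ge m\}$ and let first $m\to\infty$ and then $\tau\to\infty$.

Otherwise, the sets $I_r:=\{n:e^r\le w_n<e^{r+1}\}$, $r\ge0$, are finite and cover $\mathbb N$. They satisfy $w_{I_r}<e^{r+1}$ and
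$$
\limsup_{r\to\infty}\sigma_{I_r}\sqrt{2r}\le\limsup_{n\to\infty}\sigma_n\sqrt{2\ln w_n}.
$$
We apply i) to $I_r$ with $\tau=2\ln r$ for $r\ge2$ and use the Borel–Cantelli lemma. Under (1), the convergence of the means follows from Lemma 6.1 ii). ∎

### 6.2 Proof of Theorem 3.4

Here we use the results of Section 4, whose proofs in Section 7 involve no probability. We first turn the configuration (3) into divergence.

**Proposition 6.2.** *Assume that $\dim U_n\to\infty$ and that $\{U_n:n\ge1\}$ has arbitrarily large scattered subsets. Let $(g_l)$ be independent standard normal variables. Then for all $\mathbf y=(y_l)$ in a dense $G_\delta$-subset of $\ell_1(F)$, the variable $Y:=\sum_lg_ly_l$ satisfies $\sup_n\|\mathbb E(Y|Y_n)\|=\infty$ almost surely.*

*Proof.* For $\mathbf y\in\ell_1(F)$ define $\Phi:F'\to\ell_2$ by $\Phi c:=(c(y_l))_l$, and let $P_n$ be the orthogonal projection onto $\Phi U_n$. Then
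$$
c\bigl(\mathbb E(Y|Y_n)\bigr)=\sum_l(P_n\Phi c)_l\,g_l,\qquad c\in F'. \tag{7}
$$
The set of $\mathbf y$ for which $\Phi$ is injective on $U_n$ is open. On this set the covariance matrix belonging to a basis of $U_n$ is invertible, so $\mathbb E(Y|Y_n)\in L_1$ depends continuously on $\mathbf y$.

For $K\in\mathbb N$, let $O_K$ consist of all $\mathbf y$ for which there is a finite $I$ such that $\Phi$ is injective on each $U_n$, $n\in I$, and
$$
\mathbb E\max_{n\in I}\|\mathbb E(Y|Y_n)\|>K .
$$
Then $O_K$ is open. On $\bigcap_KO_K$ the supremum in the assertion is not integrable, and hence it is almost surely infinite. By Baire's theorem it remains to show that $O_K$ meets every non-empty open $O\subset\ell_1(F)$.

*Step 1: Preparations.* The set $O$ contains a point $(y_1,\dots,y_r,0,\dots)$. Applying Lemma 4.4 $r$ times, we may assume that there are arbitrarily large scattered sets among the spaces
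$$
U_n^0:=U_n\cap y_1^\perp\cap\dots\cap y_r^\perp .
$$
Fix $\delta>0$ such that $O$ contains the $2\delta$-ball around this point. Also fix a bounded projection $\Lambda$ on $F$ with kernel $\operatorname{span}\{y_1,\dots,y_r\}$.

Let $N\ge2$. Every linear functional on a finite dimensional subspace of $F'$ is the evaluation at a point of $F$. Theorem 4.3 with $\eta=N^{-2}$ thus gives indices $n_1,\dots,n_N$, functionals $c_i\in U^0_{n_i}$, and points $z_j\in F$ such that $U^0_{n_j}$ annihilates $z_j$ and
$$
|c_i(z_j)-1|<N^{-2},\qquad i\ne j .
$$
The matrix with zeros on the diagonal and ones elsewhere has smallest singular value $1$, so $(c_i(z_j))_{i,j}$ is invertible. Hence there is a $z_0\in F$ with $c_i(z_0)=1$ for all $i$.

As a functional on $U_{n_j}$, the point $z_j$ vanishes on the common kernel of $y_1,\dots,y_r$. Therefore there is an $a_j\in\mathbb R^r\subset\ell_2$ with
$$
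z_j-\sum_{l\le r}a_{j,l}\,y_l\in\ker A_{n_j}. \tag{8}
$$
Since $\dim F=\infty$, there is a unit vector $y^*\in\operatorname{ran}\Lambda\cap\bigcap_j\ker A_{n_j}$. Composing a norming functional of $y^*$ with $\Lambda$ gives a $c^*\in F'$ with $c^*(y^*)=1$, $\|c^*\|\le\|\Lambda\|$, and $c^*(y_l)=0$ for $l\le r$. Finally, let $v_1,\dots,v_s\in F$ separate the elements of $\sum_jU_{n_j}$.

*Step 2: The perturbation.* For $\varepsilon>0$ put
$$
\mathbf y:=\bigl(y_1,\dots,y_r,\ \delta y^*+\varepsilon z_0,\ \varepsilon(z_0-z_1),\dots,\varepsilon(z_0-z_N),\ \varepsilon^2v_1,\dots,\varepsilon^2v_s,\ 0,\dots\bigr).
$$
Then $\Phi$ is injective on each $U_{n_j}$, and $\mathbf y\in O$ for small $\varepsilon$. Let $b_0,\dots,b_N$ be the unit vectors of $\ell_2$ at the positions $r+1,\dots,r+N+1$. For fixed $N$ and $\varepsilon\to0$, we have
$$
\begin{aligned}
&\|\varepsilon^{-1}\Phi c_i-(b_0+b_i)\|\le N^{-3/2}+O(\varepsilon),\\
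&b_0-b_i-\varepsilon a_i\perp\Phi U_{n_i},\\
&\|\Phi c^*-\delta b_0\|=O(\varepsilon),
\end{aligned}
$$
where the second line follows from (8). By the first line, $P_{n_i}$ moves $b_0+b_i$ by at most $N^{-3/2}+O(\varepsilon)$. By the second, $\|P_{n_i}(b_0-b_i)\|=O(\varepsilon)$. For small $\varepsilon$ we conclude that
$$
\Bigl\|P_{n_i}\Phi c^*-\frac\delta2(b_0+b_i)\Bigr\|\le\frac\delta N,\qquad i=1,\dots,N .
$$
Together with (7), this yields
$$
\|\Lambda\|\;\mathbb E\max_{i\le N}\|\mathbb E(Y|Y_{n_i})\|\ \ge\ \frac\delta2\,\mathbb E\max_{i\le N}g_i-\delta .
$$
Neither $\delta$ nor $\Lambda$ depends on $N$. For large $N$ we thus obtain $\mathbf y\in O\cap O_K$. ∎

*Proof of Theorem 3.4.* We begin with the last assertion, so assume consistency for all centered $(Y,Y)$.

If some $y\ne0$ belonged to infinitely many $\ker A_n$, then $Y=g_1y$ would have $C_n=\operatorname{cov}Y\neq0=C$ infinitely often. Hence i) of Theorem 4.2 holds.

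Next, suppose that $\dim U_n\le r$ infinitely often. Take $Y=\sum_{l\le r+1}g_ly_l$ with linearly independent $y_l$. For these $n$, the conditional covariance matrix of $(g_1,\dots,g_{r+1})$ is a non-zero orthogonal projection, which again contradicts consistency. Hence $\dim U_n\to\infty$.

If $(A_n)$ is not almost filtering, Theorem 4.2 now provides arbitrarily large scattered sets, and Proposition 6.2 proves the last assertion.

i) ⇒ ii). This is clear.

ii) ⇒ iii). By Lemma 6.1 iii), for every centered $(Y,Y)$ the sequence is consistent and the conditional means are almost surely bounded. The assertion just proved gives iii).

iii) ⇒ i). It suffices to treat the indices $n$ belonging to one flag $V_i=\operatorname{span}\{y_1',\dots,y_i'\}$. The index $i=i(n)$ in (2) tends to infinity, since $i\ge\dim U_n-q$.

Apply the Gram–Schmidt procedure to the variables $y_l'(Y-\mathbb EY)$, with output $0$ at linearly dependent steps. This gives independent $g_l$, each of which is standard normal or zero. Put $x_l:=Jg_l$. The flag defines a filtering sequence, so Theorems 2.1 and 3.1 show that
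$$
\tilde Z_i:=\mathbb EX+\sum_{l\le i}g_lx_l\ \to\ Z
$$
almost surely and in $L_1$. By (2), $\tilde Z_{i(n)}$ is $\sigma(Y_n)$-measurable. Thus $e_n\le2\mathbb E\|Z-\tilde Z_{i(n)}\|\to0$.

Moreover, (2) gives $Z_n=\mathbb E(\tilde Z_{i+q}|Y_n)$. For $i<m\le i+q$, the variable $\Pi_ng_m$ is a combination of $g_{i+1},\dots,g_{i+q}$ with coefficients in $[-1,1]$. Therefore
$$
\|Z_n-\tilde Z_i\|\le\sum_{l,m=i+1}^{i+q}|g_l|\,\|x_m\|. \tag{9}
$$
The independent variables $g_mx_m$ tend to zero almost surely. By the second Borel–Cantelli lemma, $\sum_m\mathrm P(|g_m|\|x_m\|>\varepsilon)<\infty$ for all $\varepsilon>0$. As $x_m=0$ whenever $g_m=0$, these probabilities do not increase if $g_m$ is replaced by $g_{m+j}$. Hence $|g_{m+j}|\|x_m\|\to0$ almost surely for every fixed $j\in\mathbb Z$. By (9) we obtain $Z_n\to Z$ almost surely, and Lemma 6.1 ii) completes the proof. ∎

## 7 Proofs Related to Almost Filtering Sequences

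*Proof of Theorem 4.2.* Let $(A_n)$ be almost filtering. Then i) holds because $i(n)\to\infty$ in (2). Two spaces belonging to the same flag are comparable if their indices $i$ differ by at least $q$. The members of an antichain that belong to one flag therefore form a set of thickness less than $2q$. This gives ii).

Conversely, assume i), and let $N\ge2$ be such that no scattered set has $N$ elements.

*Step 1: Spaces of equal dimension.* Call $\mathcal U_r:=\{U_n:\dim U_n=r\}$ the $r$-th *level*. It is an antichain. If it is non-empty, choose a maximal scattered $\mathcal K\subset\mathcal U_r$. For $U\in\mathcal U_r\setminus\mathcal K$, maximality gives a non-empty $\mathcal L\subset\mathcal K$ with
$$
\operatorname{th}(\mathcal L\cup\{U\})\le|\mathcal L|-1\le\operatorname{th}\mathcal L .
$$
Hence $\bigcap\mathcal L\subset U\subset\sum\mathcal L$ and $\operatorname{th}\mathcal L<N$. For $U\in\mathcal K$ the same holds with $\mathcal L=\{U\}$. So $\mathcal U_r$ is a union of at most $2^N$ sets of thickness less than $N$.

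In particular, $\sum\mathcal U_r$ is finite dimensional and annihilates some $y\ne0$. By i), only finitely many $n$ have $\dim U_n=r$. Thus $\dim U_n\to\infty$.

*Step 2: Blocks.* Call a non-empty set of subspaces *irreducible* if it is not a union of at most $N$ subsets of smaller thickness. Singletons are irreducible. By induction on $t$, a set of thickness at most $t$ is a union of at most $N^t$ irreducible sets. We can therefore write each level as a union of at most $K:=(2N)^N$ irreducible sets of thickness less than $N$, which we call *blocks*.

For blocks we define $\mathcal B\prec\mathcal B'$ if $\mathcal B$ lies in a lower level and $\sum\mathcal B\subset\bigcap\mathcal B'$. This is a strict partial order. We claim that its width is at most $KN^2$.

Otherwise there are pairwise incomparable blocks $\mathcal B_1,\dots,\mathcal B_N$ whose levels increase in steps of at least $N$. We successively choose $L_i\in\mathcal B_i$ such that
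$$
L_i\not\subset\bigcap\mathcal B_j\ \text{ for }j>i,\qquad L_l\not\subset L_i\ \text{ for }l<i .
$$
To see that this is possible, consider the members of $\mathcal B_i$ that violate a given one of these conditions.

- For a condition of the first kind, their sum is a proper subspace of $\sum\mathcal B_i$, because $\mathcal B_i\not\prec\mathcal B_j$.
- For a condition of the second kind, their intersection is strictly larger than $\bigcap\mathcal B_i$, because $L_l\not\subset\bigcap\mathcal B_i$.

Each of these $N-1$ sets is thus empty or has smaller thickness than $\mathcal B_i$. By irreducibility they do not cover $\mathcal B_i$.

The spaces $L_1,\dots,L_N$ form an antichain. Any two of them differ in dimension by at least $N$, so they form a scattered set. This contradiction proves the claim.

*Step 3: Flags.* By Dilworth's theorem, the blocks split into finitely many chains. For a chain $\mathcal B_1\prec\mathcal B_2\prec\dots$, the sequence
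$$
\bigcap\mathcal B_1\subset\sum\mathcal B_1\subset\bigcap\mathcal B_2\subset\sum\mathcal B_2\subset\dots
$$
can be completed to a flag. Indeed, if the chain is infinite, then the union contains infinitely many $U_n$ and is separating by i). If it is finite, we continue with any separating sequence in $F'$. These flags satisfy (2) with $q=N$. ∎

*Proof of Theorem 4.3.* Enumerate $R$ members of the scattered set as $L_1,\dots,L_R$. We will repeatedly pass to a subsequence by Ramsey's theorem and renumber it as $1,\dots,R$. The numbers of colors depend only on $N$, so $R$ can be kept as large as we wish.

The passage to the annihilators $L_i^\perp\subset H'$ preserves antichains and thickness. It also preserves the assertion, with the roles of the $c_i$ and $f_j$ exchanged. We refer to this as *duality*.

For an index $p$ and an index set $I$ not containing $p$, define
$$
\kappa_p(I):=\max_c\,\operatorname{rank}\,(c_i\bmod L_p)_{i\in I},\qquad
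\rho_p(I):=\max_f\,\operatorname{rank}\,(f_i|_{L_p})_{i\in I},
$$
where $c\in\prod_iL_i$ and $f\in\prod_iL_i^\perp$. Duality exchanges $\kappa$ and $\rho$. We call $c$ or $f$ *generic* if it attains all its maxima simultaneously. A maximum is attained whenever a certain non-zero polynomial does not vanish, so generic elements are dense.

By Ramsey's theorem we may assume that, for $|I|\le2N$, these ranks depend only on the numbers $a$ and $b$ of elements of $I$ below and above $p$. We denote them by $\kappa(a,b)$ and $\rho(a,b)$.

*Step 1: We have $\kappa(2N,0)=2N$ or $\rho(2N,0)=2N$.* Suppose not, and put $I:=\{1,\dots,R-1\}$. Then $\kappa_R(I)<2N$. Take a generic $c$ and a set $B\subset I$ such that $(c_i)_{i\in B}$ is a basis of the span of $(c_i)_{i\in I}$ modulo $L_R$. For $i\in I\setminus B$ we have
$$
L_i\subset L_R+\operatorname{span}\{c_l:l\in B\},
$$
since otherwise changing $c_i$ would increase the rank. Dually, there are $B'\subset I$ with $|B'|<2N$ and functionals $f_l$ such that
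$$
L_i\supset L_R\cap\bigcap_{l\in B'}\ker f_l,\qquad i\in I\setminus B' .
$$
Thus at least $R-4N$ of the spaces form a set of thickness less than $4N$. For $R>8N$ this is impossible in a scattered set.

By duality we may now assume $\rho(2N,0)=2N$. It follows that
$$
\rho(a,b)=a+\rho(0,b),\qquad a,b\le N. \tag{10}
$$
Indeed, take a generic $f$ and an index $p$, together with $2N$ indices below $p$ and $b$ above it. The $2N$ lower restrictions to $L_p$ are independent. Hence $a$ of them remain independent modulo the $b$ upper ones.

*Step 2: There are $N$ indices for which (3) can be achieved for $i<j$.* If $\kappa(N,0)=N$, take any $N$ indices and a generic $c$. For each $j$, the $c_i$ with $i<j$ are independent modulo $L_j$. So there is an $f_j\in L_j^\perp$ that equals $1$ on all of them. If $\rho(0,N)=N$, take a generic $f$ and choose $c_i\in L_i$ with $f_j(c_i)=1$ for all $j>i$.

It remains to treat the case $\kappa(N,0)<N$ and $\rho(0,N)<N$. Since $L_i\not\subset L_j$, we can choose $c$ and $f$ such that $m_{ij}:=f_j(c_i)\ne0$ for all $i<j$. Whenever an index $p$ lies above all of $I$ and below all of $I'$, we have
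$$
\operatorname{rank}\,(m_{ij})_{i\in I,\,j\in I'}<2N. \tag{11}
$$
Indeed, the span of $(c_i)_{i\in I}$ has a subspace of codimension less than $N$ that lies in $L_p$, and on $L_p$ the family $(f_j)_{j\in I'}$ has rank less than $N$.

By Ramsey's theorem we may assume that all $m_{ij}$ have the same sign. After replacing $f$ by $-f$ if necessary, they are positive. For $i<i'<j<j'$ put
$$
\lambda(i,i',j,j'):=\ln\frac{m_{ij}\,m_{i'j'}}{m_{ij'}\,m_{i'j}} .
$$
Fix $\theta>0$ with $e^\theta<1+\eta$. By Ramsey's theorem again, we may assume that always $\lambda>\theta$, or always $\lambda<-\theta$, or always $|\lambda|\le\theta$.

Suppose that always $\lambda>\theta$. Choose an integer $s$ with $e^{s\theta}>(2N)!$. Take $2N$ row indices at mutual distances at least $s$, followed by an index $p$ and by $2N$ column indices. Since
$$
\lambda(i,i'',j,j')=\lambda(i,i',j,j')+\lambda(i',i'',j,j'),
$$
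we have $\lambda>s\theta$ within this submatrix. In the Leibniz expansion of its determinant, undoing an inversion therefore multiplies the absolute value of a term by more than $(2N)!$. So the diagonal term exceeds all others together, which contradicts (11). If always $\lambda<-\theta$, the same argument applies with the order of the columns reversed.

Hence $|\lambda|\le\theta$. For $1<i<j<R$ we obtain
$$
\frac{m_{1R}}{m_{iR}}\cdot\frac1{m_{1j}}\cdot m_{ij}=e^{-\lambda(1,i,j,R)}\in(1-\eta,1+\eta).
$$
Multiplying $c_i$ by $m_{1R}/m_{iR}$ and $f_j$ by $1/m_{1j}$ completes Step 2.

*Step 3: The case $i>j$.* Keep the $N$ indices of Step 2. The inequalities obtained there are strict, so after a small perturbation $f$ is generic. By (10), the restrictions $f_j|_{L_i}$ with $j<i$ are then independent modulo those with $j>i$. Hence we can add to $c_i$ an element of $L_i$ that is annihilated by all $f_j$ with $j>i$ and that makes $f_j(c_i)=1$ for all $j<i$. Doing this for every $i$ gives (3). ∎

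*Proof of Lemma 4.4.* Clearly $\dim(U_n\cap y^\perp)\to\infty$. For $N\ge2$, choose a scattered set $\mathcal K$ of $N$ spaces $U_n$, each of dimension at least $N$. By Baire's theorem, it suffices to show that their intersections with $y^\perp$ form a scattered set of size $N$ for all $y$ in a dense open set.

That $\mathcal K$ is scattered is witnessed by finitely many statements of the following form: certain $c_l\in L_l\in\mathcal K$, where $l=1,\dots,s$ and $s<N$, are independent modulo a finite dimensional subspace $M$. For a non-inclusion, $s=1$ and $M\in\mathcal K$. For the thickness of $\mathcal L\subset\mathcal K$, we have $s=|\mathcal L|-1$, $L_l\in\mathcal L$, and $M=\bigcap\mathcal L$. It is enough to show that, for $y$ in a dense open set, the witnesses can be chosen in $L_l\cap y^\perp$.

Pick $u_l\in L_l\setminus\operatorname{span}\{c_1,\dots,c_s\}$ and put
$$
c_l^y:=u_l(y)\,c_l-c_l(y)\,u_l\in L_l\cap y^\perp .
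$$
Choose $z_1,\dots,z_s\in F$, annihilated by $M$, with $c_l(z_m)=\delta_{lm}$. Then $y\mapsto\det(c_l^y(z_m))_{l,m}$ is a continuous polynomial. By the choice of the $u_l$, there is a $y$ with $c_l(y)=0$ and $u_l(y)\ne0$ for all $l$, and there the polynomial is non-zero. It is therefore non-zero on a dense open set, and on this set the $c_l^y$ are independent modulo $M$. ∎

## 8 Proofs for Section 5

*Proof of Theorem 5.1.* i). The point evaluations are separating, and each is the weak-star limit of evaluations at points $s_n\in S_n$. Now apply Theorems 3.1 and 3.2.

ii). For a finite union of chains, $(w_n)$ is bounded, so i) gives strong consistency.

Conversely, assume almost sure weak convergence for all processes. There is a bounded linear extension operator $C(S)\to C(T)$, see [5]. Hence every $C(S)$-valued Gaussian $Y$ is of the form $X_{|S}$. Restricting the conditional distributions to $S$ shows ii) of Theorem 3.4, so $(A_n)$ is almost filtering.

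If $h_n\not\to0$, then by compactness some open ball of $S$ is missed by infinitely many $S_n$. This contradicts i) of Theorem 4.2.

Finally, the first paragraph of the proof of Theorem 4.2 shows that every antichain splits into a bounded number of parts of thickness less than $2q$. For designs, the thickness is the number of points that lie in some but not all of them. Each part therefore has at most $2^{2q}$ members. So the width is finite, and Dilworth's theorem applies. ∎

*Proof of Corollary 5.2.* Predicting $X_t$ from a nearest point of $S_n$ gives $\sigma_n\le\omega(h_n)$. Since $w_n\le n$, condition (4) implies (1).

For the last assertion we may assume that $X$ is centered. Consider the points $(jh,0,\dots,0)$ with $0\le j\le h^{-1/2}$. The increment between any two of them has variance at least $\omega(h)^2$. Sudakov's minoration [13, Theorem 3.18] thus gives a constant $c>0$ with
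$$
c\,\omega(h)\sqrt{\ln(1/h)}\le\mathbb E\sup_{|t|\le\sqrt h}(X_t-X_0).
$$
The right-hand side tends to zero by continuity and dominated convergence. ∎

*Proof of Theorem 5.3.* Let $r_j:=16^{j^5}$ and $I_j:=\{r_j+1,\dots,2r_j\}$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\varphi(0)=1$, and put
$$
\psi_j(t):=\varphi(16r_jt-3),\qquad\varphi_n(t):=\varphi\bigl(10r_j^2(t-1/n)\bigr),\quad n\in I_j .
$$
All these functions have disjoint supports, and those of stage $j$ lie in $[1/(8r_j),1/r_j)$. With independent standard normal variables $\xi_j$ and $g_n$, define
$$
X^0:=\sum_{j\ge1}e^{-r_j}\sum_{n\in I_j}(\xi_j+g_n)\varphi_n .
$$
For every $l$, this series converges absolutely in $L_2$ with respect to the $C^l$-norm. Hence $X^0$ has $C^\infty$-paths almost surely.

For $n\in I_j$, the only point of $S_n$ in $(0,1/r_j)$ is $1/n$. In both examples below, $Y_n$ therefore reveals $\xi_j+g_n$ and otherwise depends only on variables of earlier stages. Consequently,
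$$
\mathbb E(\xi_j|Y_n)=\tfrac12(\xi_j+g_n),\qquad n\in I_j. \tag{12}
$$
We also use the standard fact that $\max_{n\in I_j}g_n/\sqrt{2\ln r_j}\to1$ in probability.

i). Put $\delta_j:=(\ln r_j)^{-1/2}$ and $X:=X^0+\sum_j\delta_j\xi_j\psi_j$. The paths are continuous because $\sum_j\delta_j<\infty$. Since the supports are disjoint, there is a constant $c$ with
$$
\omega(h)\le ch+c\sup_j\delta_j\min\{1,r_jh\}.
$$
Distinguishing $r_j\ge h^{-1/2}$ from $r_j<h^{-1/2}$ gives $\omega(h)^2\ln(1/h)=O(1)$.

Evaluating at $t=3/(16r_j)$ and using (12), we find
$$
\max_{n\in I_j}\|X-Z_n\|_\infty\ge\frac{\delta_j}2\Bigl(\max_{n\in I_j}g_n-\xi_j\Bigr).
$$
The right-hand side tends to $1/\sqrt2$ in probability, so $\limsup_n\|X-Z_n\|_\infty\ge1/\sqrt2$ almost surely.

Now $Q(y)$ is the point mass at $y$, and the $W_1$-distance of $Q_n(y)$ from the point mass at $\mu_n(y)$ is $e_n$, which tends to zero by Theorem 5.1 i). Weak convergence would thus force $\mu_n(y)\to y$, and this fails almost surely.

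ii). Put $X_t:=X^0_t+\varphi(4t+2)\sum_jj^{-2}\xi_j$. Then $X$ has $C^\infty$-paths and equals $X^0$ on $S$. By (12), for $n\in I_j$ we have
$$
\mathbb E(X_{-1/2}|Y_n)=\frac{g_n}{2j^2}+\zeta_n ,
$$
where $\|\zeta_n\|_{L_2}\le2$ and $(\zeta_n)_{n\in I_j}$ is independent of $(g_n)_{n\in I_j}$. Evaluate this at the index $n\in I_j$ that maximizes $g_n$. By independence, the second term is still bounded in $L_2$. The first is of order $j^{1/2}$ and tends to infinity in probability. Hence the supremum over all $n$ is almost surely infinite. ∎
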